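\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[A short proof of continuity of martingale transport]{A short proof of continuity of martingale optimal transport on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof that the value of the one-dimensional martingale optimal transport problem depends continuously on the marginals. We also prove Wiesel's underlying estimate, with explicit constants: an almost-martingale coupling of two measures in convex order is close in nested distance to a martingale coupling of the same measures. The martingale coupling is constructed directly for arbitrary marginals, without discretisation, duality or decomposition into irreducible components.
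\end{abstract}

\maketitle

\section{Introduction: Martingale optimal transport and the projection estimate}

Let $\mu,\nu$ be probability measures on $\R$ with finite first moments. Write $\Pi(\mu,\nu)$ for the set of their couplings and $\M(\mu,\nu)$ for the subset of laws of one-step martingales. The martingale optimal transport (MOT) problem of \cite{BHP} and \cite{GHT} asks for
\begin{align*}
C(\mu,\nu):=\inf_{\pi\in\M(\mu,\nu)}\int c(x_1,x_2)\,\pi(dx_1,dx_2).
\end{align*}
Continuity of $C$ in the Wasserstein distance was proved independently in \cite{BP} and \cite{W}. Earlier, \cite{J} had treated the left-curtain coupling, and \cite{GO} had treated Lipschitz costs under a second moment assumption, using the regularity of dual optimisers from \cite{BLO}.

The difficulty is that a martingale coupling, once moved onto nearby marginals, is only approximately a martingale. In \cite{W} this is resolved by the projection estimate
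\begin{align}\label{eq:intro}
\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le K\int\left|\int(x_2-x_1)\,\pi_{x_1}(dx_2)\right|\mu(dx_1)+\delta
\end{align}
for $\mu,\nu$ in convex order and $\pi\in\Pi(\mu,\nu)$. Here $W_1^{nd}$ is the nested distance, and $K$ depends only on $\delta>0$ and on the tails of $\nu$. The proof runs an algorithm that exchanges mass along chains of atoms, controls the lengths of these chains by a counting argument, and reaches general measures by discretisation and compactness of Young measures. The argument of \cite{BP} rests instead on a monotonicity principle for kernels, which is shown to characterise optimality and to pass to limits. A third proof follows from \cite{BJMP}, where martingale couplings are approximated in nested distance after a reduction to irreducible marginals.

In higher dimensions continuity fails \cite{BJ}. It is recovered in \cite{E} and \cite{MW} under additional hypotheses, which include the existence of a martingale coupling dominating a positive multiple of the product measure. Such a coupling need not exist on the line either, so these results do not contain the one-dimensional theorem.

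This article gives a short proof of \eqref{eq:intro}, and hence of continuity of $C$, in the full generality of \cite{W}. There is an easy case of \eqref{eq:intro}, identified in \cite{W} and treated constructively in \cite{JM}: if $\pi$ satisfies the \emph{barycentre dispersion assumption}, then exchanges between pairs of points suffice and no chains are needed. Our contribution is to reduce the general case to this one. We add a small constant to the joint distribution function of $\pi$, capping it at the Hoeffding--Fr\'echet bound, and then rearrange the result monotonically within thin horizontal strips. The new coupling is close to $\pi$ and satisfies the dispersion assumption. Only textbook facts on disintegrations, quantile functions and Wasserstein distances are taken for granted. In particular Strassen's theorem is not used.

Section \ref{sec:main} contains the statements, and Section \ref{sec:generic} an identity relating barycentres to distribution functions. The easy case is proved in Section \ref{sec:dispersion} and the reduction in Section \ref{sec:projection}. Continuity is deduced in Section \ref{sec:remaining}.

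\section{Main results}\label{sec:main}

\subsection{Notation}
Let $\mathcal P_p(\R)$ be the set of probability measures with finite $p$th moment and $W_p$ the $p$-Wasserstein distance. On $\R^2$ we use the norm $|x_1|+|x_2|$. We write $\mu\preceq_c\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f$, which forces $\mu$ and $\nu$ to have the same mean. A set $\mathfrak P\subseteq\mathcal P_1(\R)$ is uniformly integrable if $\sup_{\nu\in\mathfrak P}\int_{\{|y|\ge R\}}|y|\,\nu(dy)\to0$ as $R\to\infty$. Distribution functions are denoted by $F_\mu(x)$ and $F_\pi(x,y)$, quantile functions by $F_\mu^{-1}$, and the Lebesgue measure of $J\subseteq\R$ by $|J|$.

For $\mu,\nu\in\mathcal P_1(\R)$ and $\pi(dx_1,dx_2)=\mu(dx_1)\pi_{x_1}(dx_2)\in\Pi(\mu,\nu)$ set
\begin{align*}
b_\pi(x_1):=\int(x_2-x_1)\,\pi_{x_1}(dx_2),\qquad
\epsilon_\pi:=\int|b_\pi|\,d\mu,\qquad
D_\pi(x):=\int_{(x,\infty)}b_\pi\,d\mu.
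\end{align*}
Thus $\pi\in\M(\mu,\nu)$ if and only if $\epsilon_\pi=0$. The nested distance of $\pi,\pi'\in\Pi(\mu,\nu)$ is
\begin{align*}
W_1^{nd}(\pi,\pi'):=\inf_{\gamma\in\Pi(\mu,\mu)}\int\left(|x_1-y_1|+W_1(\pi_{x_1},\pi'_{y_1})\right)\gamma(dx_1,dy_1).
\end{align*}
Our constructions leave the first coordinate fixed, so we work with the metric
\begin{align*}
d(\pi,\pi'):=\int W_1(\pi_{x_1},\pi'_{x_1})\,\mu(dx_1)
\end{align*}
on $\Pi(\mu,\nu)$. Clearly $W_1\le W_1^{nd}\le d$. Since $W_1$ dominates the difference of means,
\begin{align}\label{eq:epslip}
|\epsilon_\pi-\epsilon_{\pi'}|\le d(\pi,\pi').
\end{align}

\subsection{Projection onto $\M(\mu,\nu)$: dispersed barycentres}
The following condition was introduced in \cite{W}, in an equivalent form with closed half-lines.

\begin{assumption}[Barycentre dispersion]\label{ass:dispersion}
$D_\pi(x)\ge0$ for every $x\in\R$.
\end{assumption}

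\begin{proposition}\label{prop:dispersion}
Let $\mu\preceq_c\nu$ belong to $\mathcal P_1(\R)$. If $\pi\in\Pi(\mu,\nu)$ satisfies Assumption \ref{ass:dispersion}, then $d(\pi,\tilde\pi)\le\epsilon_\pi$ for some $\tilde\pi\in\M(\mu,\nu)$.
\end{proposition}

This result is known from \cite[Proposition 2.4]{W} and \cite{JM}. We include a short proof.

\subsection{Projection onto $\M(\mu,\nu)$: arbitrary couplings}
The tails of $\nu$ enter through
\begin{align*}
\omega_\nu(\eta):=\int_\R\min\{\eta,\,F_\nu(y),\,1-F_\nu(y)\}\,dy,\qquad\eta>0.
\end{align*}

\begin{theorem}\label{thm:projection}
Let $\mu\preceq_c\nu$ belong to $\mathcal P_1(\R)$. For every $\pi\in\Pi(\mu,\nu)$ and $\eta>0$ there is $\tilde\pi\in\M(\mu,\nu)$ with
\begin{align}\label{eq:explicit}
d(\pi,\tilde\pi)\le\Big(1+\frac4\eta\Big)\epsilon_\pi+4\,\omega_\nu(\eta).
\end{align}
Consequently, given a uniformly integrable $\mathfrak P\subseteq\mathcal P_1(\R)$ and $\delta>0$, there is $K=K(\delta,\mathfrak P)$ such that
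\begin{align}\label{eq:uniform}
\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le K\epsilon_\pi+\delta
\end{align}
whenever $\nu\in\mathfrak P$, $\mu\preceq_c\nu$ and $\pi\in\Pi(\mu,\nu)$.
\end{theorem}

The second assertion is \cite[Theorem 2.8]{W}. Applied to the product coupling, the theorem also shows that $\M(\mu,\nu)\neq\emptyset$.

\subsection{Continuity of MOT}
From \eqref{eq:uniform} we obtain the continuity theorem, with the hypotheses of \cite[Theorem 2.11]{W}.

\begin{theorem}\label{thm:continuity}
Let $p\ge1$. Suppose that $\mu^n\preceq_c\nu^n$ belong to $\mathcal P_p(\R)$ and that $\mu^n\to\mu$, $\nu^n\to\nu$ in $W_p$. If $c:\R^2\to\R$ is continuous and $|c(x_1,x_2)|\le A(1+|x_1|^p+|x_2|^p)$ for some $A\ge0$, then $C(\mu^n,\nu^n)\to C(\mu,\nu)$.
\end{theorem}

Optimising \eqref{eq:explicit} over $\eta$ gives rates. We record the case of bounded support.

\begin{corollary}\label{cor:rate}
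Let $\mu\preceq_c\nu$ and $\mu'\preceq_c\nu'$ be supported in an interval of length $R>0$. Then
\begin{align}\label{eq:rate}
\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le\epsilon_\pi+8\sqrt{R\epsilon_\pi}\qquad\text{for all }\pi\in\Pi(\mu,\nu).
\end{align}
If $c$ is $L$-Lipschitz and $w:=W_1(\mu,\mu')+W_1(\nu,\nu')$, then
\begin{align*}
|C(\mu,\nu)-C(\mu',\nu')|\le L\big(2w+8\sqrt{Rw}\big).
\end{align*}
\end{corollary}

The exponent $1/2$ in \eqref{eq:rate} is optimal. Indeed, after scaling by $1/n$, the random walk couplings of \cite[Example 2.10]{W} live on $[0,1]^2$, have $\epsilon_\pi=n^{-2}$, and are at nested distance $(n-1)/n^2$ from the unique martingale coupling of their marginals.

\section{Generic facts on distribution functions}\label{sec:generic}

In Sections \ref{sec:generic}--\ref{sec:projection} we fix $\mu\preceq_c\nu$ in $\mathcal P_1(\R)$. For $\pi\in\Pi(\mu,\nu)$ consider the masses of the upper left and the lower right quadrant at $(x,y)$,
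\begin{align*}
u_\pi(x,y)&:=\pi(\{x_1\le x,\ x_2>y\})=F_\mu(x)-F_\pi(x,y),\\
v_\pi(x,y)&:=\pi(\{x_1>x,\ x_2\le y\})=F_\nu(y)-F_\pi(x,y).
\end{align*}
The function $u_\pi$ is nondecreasing in $x$ and nonincreasing in $y$, and the reverse holds for $v_\pi$. We call
\begin{align*}
g_\pi(x,y):=\min\{u_\pi(x,y),v_\pi(x,y)\}=\min\{F_\mu(x),F_\nu(y)\}-F_\pi(x,y)\ge0
\end{align*}
the \emph{crossing function} of $\pi$.

The Hoeffding--Fr\'echet coupling $\pi_{HF}$ is the image of Lebesgue measure on $(0,1)$ under $(F_\mu^{-1},F_\nu^{-1})$. Its distribution function is $\min\{F_\mu(x),F_\nu(y)\}$. Hence it has the largest distribution function of all couplings, and it never charges both quadrants at the same point. By scaling, the same holds for any two finite measures of equal mass.

\begin{lemma}\label{lem:identity}
For all $\pi\in\Pi(\mu,\nu)$ and $x\in\R$,
\begin{align*}
D_\pi(x)=D_{\pi_{HF}}(x)-\int_\R g_\pi(x,y)\,dy,\qquad D_{\pi_{HF}}(x)\ge0,\qquad D_\pi(x)\ge-\frac{\epsilon_\pi}2.
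\end{align*}
\end{lemma}

\begin{proof}
The measures $\pi_{HF}((x,\infty)\times\cdot)$ and $\pi((x,\infty)\times\cdot)$ have equal mass, and their first moments differ by $D_{\pi_{HF}}(x)-D_\pi(x)$. In terms of their distribution functions this difference is $\int(v_\pi-v_{\pi_{HF}})(x,y)\,dy=\int g_\pi(x,y)\,dy$, which gives the identity.

With $s:=F_\mu(x)$ we have $D_{\pi_{HF}}(x)=\int_s^1(F_\nu^{-1}-F_\mu^{-1})(r)\,dr$. This vanishes if $s\in\{0,1\}$. Otherwise it is nonnegative, because for $t:=F_\nu^{-1}(s)$
\begin{align*}
\int_s^1(F_\mu^{-1}(r)-t)\,dr\le\int(z-t)^+\mu(dz)\le\int(z-t)^+\nu(dz)=\int_s^1(F_\nu^{-1}(r)-t)\,dr.
\end{align*}
Finally $\int b_\pi\,d\mu=0$, so $D_\pi(x)\ge-\int b_\pi^-\,d\mu=-\epsilon_\pi/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:dispersion}}\label{sec:dispersion}

As in \cite{W} we exchange the second coordinates of pairs of points, and as in \cite{JM} we match the negative and positive parts of $b_\pi$ by quantiles. All exchanges are carried out at once.

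\begin{proof}[Proof of Proposition \ref{prop:dispersion}]
We may assume $\epsilon_\pi>0$. With $0/0:=0$ define
\begin{align*}
\theta^\pm(x_1):=\frac{b_\pi^\pm(x_1)}{\int(x_2-x_1)^\pm\,\pi_{x_1}(dx_2)},\qquad
\alpha^\pm(dx_1,dx_2):=\theta^\pm(x_1)\,(x_2-x_1)^\pm\,\pi(dx_1,dx_2).
\end{align*}
By Jensen's inequality $0\le\theta^\pm\le1$. The first marginals of $\alpha^\pm$ are $b_\pi^\pm\mu$, and both have mass $\epsilon_\pi/2$. Assumption \ref{ass:dispersion} says that $b_\pi^+\mu$ stochastically dominates $b_\pi^-\mu$. Couple these two measures by quantiles and attach the second coordinates using the disintegrations of $\alpha^\pm$. This yields a measure $\chi$ on $\R^2\times\R^2$ with $(x_1,x_2)$-marginal $\alpha^-$ and $(y_1,y_2)$-marginal $\alpha^+$ such that
\begin{align}\label{eq:order}
x_2<x_1\le y_1<y_2\qquad\chi\text{-a.e.}
\end{align}
Set
\begin{align*}
\sigma:=\int\frac{\delta_{(x_1,x_2)}+\delta_{(y_1,y_2)}}{y_2-x_2}\,d\chi,\qquad
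\sigma':=\int\frac{\delta_{(x_1,y_2)}+\delta_{(y_1,x_2)}}{y_2-x_2}\,d\chi.
\end{align*}
By \eqref{eq:order} the denominator exceeds both $x_1-x_2$ and $y_2-y_1$, so
\begin{align*}
\sigma\le\left(\theta^-(x_1)\mathbf 1_{\{x_2<x_1\}}+\theta^+(x_1)\mathbf 1_{\{x_2>x_1\}}\right)\pi\le\pi.
\end{align*}
As $\sigma$ and $\sigma'$ have the same marginals, $\tilde\pi:=\pi-\sigma+\sigma'$ belongs to $\Pi(\mu,\nu)$. For bounded Borel $\varphi$,
\begin{align*}
\int\varphi(x_1)(x_2-x_1)\,d\tilde\pi
&=\int\varphi\,b_\pi\,d\mu+\int(\varphi(x_1)-\varphi(y_1))\,d\chi\\
&=\int\varphi\,(b_\pi+b_\pi^--b_\pi^+)\,d\mu=0,
\end{align*}
so $\tilde\pi\in\M(\mu,\nu)$. To transport $\pi$ to $\tilde\pi$, leave $\pi-\sigma$ in place, and move $(x_1,x_2)$ to $(x_1,y_2)$ and $(y_1,y_2)$ to $(y_1,x_2)$, each with weight $d\chi/(y_2-x_2)$. This plan preserves the first coordinate and costs $2\chi(\R^4)=\epsilon_\pi$. Disintegrating it along the first coordinate gives $d(\pi,\tilde\pi)\le\epsilon_\pi$.
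\end{proof}

\section{Proof of Theorem \ref{thm:projection}}\label{sec:projection}

By Lemma \ref{lem:identity}, the dispersion inequality at $x$ holds once we have either lowered the area under $g_\pi(x,\cdot)$ by $\epsilon_\pi/2$ or removed that area altogether. The next two lemmas serve these two purposes.

\subsection{Lowering the crossing function}
That the function $H$ below is a distribution function is an instance of a known fact about bivariate copulas; see its use in \cite[Section 3]{KMS}. Functions of this form also arise as bounds on Kolmogorov--Smirnov balls of copulas in \cite[Section 4.2]{LP}. We need in addition an estimate in the metric $d$.

\begin{lemma}\label{lem:lower}
For $\pi\in\Pi(\mu,\nu)$ and $\eta>0$ there is $\pi'\in\Pi(\mu,\nu)$ with $g_{\pi'}=(g_\pi-\eta)^+$ and $d(\pi,\pi')\le2\omega_\nu(\eta)$.
\end{lemma}

\begin{proof}
The required distribution function is
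\begin{align*}
H(x,y):=\min\{F_\pi(x,y)+\eta,\ F_\mu(x),\ F_\nu(y)\}.
\end{align*}
It is right-continuous and nondecreasing in each variable. It lies between $F_\pi$ and $F_{\pi_{HF}}$, so it has the correct limits at infinity. Thus $H=F_{\pi'}$ for some $\pi'\in\Pi(\mu,\nu)$ once we show that, for $x<x'$ and $y<y'$,
\begin{align}\label{eq:rectangle}
H(x',y)-H(x,y)\le H(x',y')-H(x,y').
\end{align}
If $H(x,y)=F_\mu(x)$, then also $H(x,y')=F_\mu(x)$, and \eqref{eq:rectangle} holds by monotonicity. If $H(x',y')=F_\mu(x')$, the right side is at least $F_\mu(x')-F_\mu(x)$. This number bounds the $x$-increment of each of the three functions in the minimum, and hence the left side. The cases $H(x,y)=F_\nu(y)$ and $H(x',y')=F_\nu(y')$ follow by interchanging the coordinates. In the remaining case $H=F_\pi+\eta$ at $(x,y)$ and $(x',y')$, while $H\le F_\pi+\eta$ at the other two corners, so \eqref{eq:rectangle} is inherited from $F_\pi$.

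Now fix $y$. We have
\begin{align*}
\int_{(-\infty,x]}\big(F_{\pi'_{x_1}}(y)-F_{\pi_{x_1}}(y)\big)\,\mu(dx_1)=(H-F_\pi)(x,y)=\min\{\eta,u_\pi(x,y),v_\pi(x,y)\}.
\end{align*}
As a function of $x$, the right side is the minimum of a nondecreasing and a nonincreasing nonnegative function. Its total variation is therefore at most twice its supremum. Since $u_\pi(x,y)\le1-F_\nu(y)$ and $v_\pi(x,y)\le F_\nu(y)$, we get
\begin{align*}
\int\big|F_{\pi'_{x_1}}(y)-F_{\pi_{x_1}}(y)\big|\,\mu(dx_1)\le2\min\{\eta,F_\nu(y),1-F_\nu(y)\}.
\end{align*}
On the line $W_1$ is the $L^1$-distance of distribution functions, so integrating over $y$ finishes the proof.
\end{proof}

\subsection{Sorting within strips}

\begin{lemma}\label{lem:sort}
For $\pi'\in\Pi(\mu,\nu)$ and $h>0$ there is $\pi''\in\Pi(\mu,\nu)$ with $g_{\pi''}\le g_{\pi'}$ and $d(\pi',\pi'')\le4h$, such that $g_{\pi''}(x,\cdot)\equiv0$ whenever the set $J_x:=\{y:g_{\pi'}(x,y)>0\}$ satisfies $|J_x|<h$.
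\end{lemma}

\begin{proof}
Let $S_k:=\R\times(kh,(k+2)h]$ for $k\in\Z$. To \emph{sort} a coupling on $S_k$ means to replace its restriction to $S_k$ by the Hoeffding--Fr\'echet coupling of the marginals of that restriction. Starting from $\pi'$, sort on all even strips in a first round and on all odd strips in a second, and call the result $\pi''$. In each round the strips partition $\R^2$. A round preserves the marginals and can only increase the distribution function, so it can only decrease the crossing function. For $\mu$-a.e.\ $x_1$ it also preserves the conditional mass of each of its strips given $x_1$, so it moves the coupling by at most $2h$ in $d$.

Let $|J_x|<h$. The set $J_x=\{u_{\pi'}(x,\cdot)>0\}\cap\{v_{\pi'}(x,\cdot)>0\}$ is an interval, so $J_x\subseteq(l,r):=(kh,(k+2)h)$ for some $k$. Let $\gamma$ be the coupling just after the round that sorts $S_k$, so that $g_{\pi''}\le g_\gamma\le g_{\pi'}$. Suppose that $g_\gamma(x,y)>0$ for some $y$. Then $l<y<r$, and by monotonicity $u_\gamma(x,l)>0$ and $v_\gamma(x,r)>0$. Since $g_\gamma(x,l)=g_\gamma(x,r)=0$, this forces
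\begin{align*}
v_\gamma(x,l)=0=u_\gamma(x,r).
\end{align*}
Hence all the mass that $\gamma$ gives to the two quadrants at $(x,y)$ lies in $S_k$. The restriction of $\gamma$ to $S_k$ therefore charges both quadrants, which is impossible for a Hoeffding--Fr\'echet coupling.
\end{proof}

\subsection{Reduction to dispersed barycentres}

\begin{proof}[Proof of Theorem \ref{thm:projection}]
We may assume $\epsilon_\pi>0$. Take $\pi'$ from Lemma \ref{lem:lower}, and then $\pi''$ from Lemma \ref{lem:sort} with $h:=\epsilon_\pi/(2\eta)$. Fix $x\in\R$ and note that $J_x=\{y:g_\pi(x,y)>\eta\}$. We apply Lemma \ref{lem:identity} in two cases.
\begin{itemize}
\item If $|J_x|<h$, then $g_{\pi''}(x,\cdot)\equiv0$, so $D_{\pi''}(x)=D_{\pi_{HF}}(x)\ge0$.
\item If $|J_x|\ge h$, then $g_\pi-g_{\pi''}\ge\min\{g_\pi,\eta\}$ gives
\begin{align*}
D_{\pi''}(x)=D_\pi(x)+\int_\R(g_\pi-g_{\pi''})(x,y)\,dy\ge-\frac{\epsilon_\pi}2+\eta h=0.
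\end{align*}
\end{itemize}
Thus $\pi''$ satisfies Assumption \ref{ass:dispersion}, and Proposition \ref{prop:dispersion} provides $\tilde\pi\in\M(\mu,\nu)$ with $d(\pi'',\tilde\pi)\le\epsilon_{\pi''}$. By \eqref{eq:epslip},
\begin{align*}
d(\pi,\tilde\pi)\le d(\pi,\pi'')+\epsilon_{\pi''}\le\epsilon_\pi+2d(\pi,\pi'')\le\epsilon_\pi+4\omega_\nu(\eta)+8h,
\end{align*}
which is \eqref{eq:explicit}.

For every $R>0$ we have $\omega_\nu(\eta)\le2R\eta+\int(|y|-R)^+\,\nu(dy)$. Choose $R$ so that the integral is at most $\delta/8$ for all $\nu\in\mathfrak P$, and put $\eta:=\delta/(16R)$. Then \eqref{eq:uniform} holds with $K=1+64R/\delta$.
\end{proof}

\section{Proofs of the other results of Section \ref{sec:main}}\label{sec:remaining}

The passage from the projection estimate to continuity follows \cite{W}. It uses the transfer of a coupling to new marginals from \cite{GO}.

\begin{lemma}\label{lem:transfer}
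Let $\mu,\nu,\mu',\nu'\in\mathcal P_1(\R)$ and $w:=W_1(\mu,\mu')+W_1(\nu,\nu')$. For every $\pi\in\M(\mu,\nu)$ there is $\pi'\in\Pi(\mu',\nu')$ with $W_1(\pi,\pi')\le w$ and $\epsilon_{\pi'}\le w$.
\end{lemma}

\begin{proof}
Let $(X_1,X_2)\sim\pi$ and let $U$ be an independent uniform variable. For $i=1,2$ choose $Y_i$ as a function of $(X_i,U)$ so that $(X_1,Y_1)$ and $(X_2,Y_2)$ are $W_1$-optimal couplings of $\mu,\mu'$ and of $\nu,\nu'$ respectively. The law $\pi'$ of $(Y_1,Y_2)$ satisfies $W_1(\pi,\pi')\le w$. From $\E[X_2-X_1\mid X_1,U]=0$ we get $\E[X_2-X_1\mid Y_1]=0$, whence
\[
\epsilon_{\pi'}=\E\big|\E[(Y_2-X_2)-(Y_1-X_1)\mid Y_1]\big|\le w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuity}]
Convergence in $W_p$ implies weak convergence and uniform integrability of $|x|^p$ \cite[Definition 6.8, Theorem 6.9]{V}. So if $\gamma^n\in\Pi(\mu^n,\nu^n)$ converge weakly to $\gamma$ along a subsequence, then $\gamma\in\Pi(\mu,\nu)$ and, along that subsequence,
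\begin{align}\label{eq:conv}
\int f\,d\gamma^n\to\int f\,d\gamma
\end{align}
for every continuous $f$ with $|f|$ bounded by a multiple of $1+|x_1|^p+|x_2|^p$.

For the lower bound pick $\gamma^n\in\M(\mu^n,\nu^n)$ with $\int c\,d\gamma^n\le C(\mu^n,\nu^n)+1/n$. By tightness there is a subsequence along which $C(\mu^n,\nu^n)$ tends to its limit inferior and $\gamma^n$ has a weak limit $\gamma$. Taking $f=\varphi(x_1)(x_2-x_1)$ in \eqref{eq:conv}, with $\varphi$ bounded and continuous, shows that $\gamma\in\M(\mu,\nu)$. Taking $f=c$ then gives $\liminf_nC(\mu^n,\nu^n)\ge C(\mu,\nu)$.

For the upper bound fix $\pi\in\M(\mu,\nu)$. Lemma \ref{lem:transfer} yields $\pi^n\in\Pi(\mu^n,\nu^n)$ with $W_1(\pi,\pi^n)\to0$ and $\epsilon_{\pi^n}\to0$. Apply \eqref{eq:uniform} with $\mathfrak P=\{\nu^n:n\in\N\}$. As $\delta>0$ is arbitrary, there are $\tilde\pi^n\in\M(\mu^n,\nu^n)$ with $W_1(\pi^n,\tilde\pi^n)\to0$. Hence $\tilde\pi^n\to\pi$ weakly, and by \eqref{eq:conv}
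\begin{align*}
\limsup_{n\to\infty}C(\mu^n,\nu^n)\le\lim_{n\to\infty}\int c\,d\tilde\pi^n=\int c\,d\pi.
\end{align*}
It remains to minimise over $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $\omega_\nu(\eta)\le R\eta$. The bound \eqref{eq:rate} is trivial if $\epsilon_\pi=0$, and otherwise follows from \eqref{eq:explicit} with $\eta=\sqrt{\epsilon_\pi/R}$. By Lemma \ref{lem:transfer} and \eqref{eq:rate}, applied to $(\mu',\nu')$, every element of $\M(\mu,\nu)$ is within $W_1$-distance $2w+8\sqrt{Rw}$ of $\M(\mu',\nu')$. The same holds with the two pairs interchanged, and $\pi\mapsto\int c\,d\pi$ is $L$-Lipschitz for $W_1$.
\end{proof}

\end{document}
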